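# Noise Thresholds for k-th Order Labellings in Epistemic Probabilistic Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-th order labelling records beliefs about $k$ arguments at a time. Even if its tables agree wherever they overlap, it need not come from a probability function. We ask how far its dependencies must be weakened before it does. To weaken them, we keep the state of each argument with probability $\rho$ and otherwise redraw it according to the belief in that argument. This preserves all atomic constraints. For $n$ arguments and $2\le k\le n$, we study the largest $\rho$ that works for every such labelling. If beliefs are bounded away from $0$ and $1$, it is $\Theta(\sqrt{k/n})$, uniformly in $k$. If beliefs lie in $[p,1-p]$ and $\log_2 n\le k\le pn$, it is $\Theta(\sqrt{pk/n})$. For unrestricted beliefs and $k\ge3$, it is exactly $1/(n-k+1)$. In the first case, a matching probability function can be constructed in expected polynomial time when $\rho$ is at most a small constant times $\sqrt{k/n}$.

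## 1 Introduction

Abstract argumentation evaluates arguments by their relationships [6]. In the epistemic approach to probabilistic argumentation [11, 23], an agent's beliefs form a probability function over sets of arguments, and attacks and supports constrain this function. For $n$ arguments, it has $2^n$ values. Potyka [20] showed that linear constraints on the probabilities of single arguments can be handled with *probability labellings*, which store one number per argument. Every such labelling comes from a probability function, namely the one that makes all arguments independent.

Independence is often unwanted, since accepting an attacker should lower the belief in its target. Dependencies can be recorded by *$k$-th order labellings* [20], which store a probability table for every set of $k$ arguments. Their size is polynomial for fixed $k$. However, the tables may agree on all overlaps and still not come from a probability function. Potyka showed that, for $k\ge2$, no polynomial system of linear constraints describes exactly those that do, unless P = NP.

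So a $k$-th order labelling can fail to be realizable, while the independent model with the same beliefs always exists. Our question is what happens between the two: *how much of the dependence in a $k$-th order labelling can always be kept?* We interpolate by keeping the state of each argument with probability $\rho$ and redrawing it otherwise. Let $\rho(n,k,p)$ be the largest $\rho$ for which this makes every locally consistent $k$-th order labelling with beliefs in $[p,1-p]$ realizable. We prove the following, where $2\le k\le n$.

| Beliefs | Order | $\rho(n,k,p)$ |
|---|---|---|
| any $p$ | $k=2$ | $1/\sqrt{n-1}$ for even $n$, and $1/\sqrt n$ for odd $n$ |
| unrestricted ($p=0$) | $k\ge3$ | $1/(n-k+1)$ |
| fixed $p>0$ | any $k$ | $\Theta(\sqrt{k/n})$, with constants depending only on $p$ |
| $p\ge k/n$ | $k\ge\log_2 n$ | $\Theta(\sqrt{pk/n})$, with absolute constants |

The main result is the lower bound in the third row. It may be surprising because the process keeps about $\sqrt{kn}$ arguments, whereas the labelling describes only $k$ at a time. Locally consistent labellings are the feasible points of the Sherali–Adams hierarchy [22], so the result also measures how far that hierarchy is from the set of true distributions.

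Section 2 fixes notation and Section 3 defines the noise operation. Section 4 proves the exact thresholds and Section 5 the asymptotic ones. Section 6 turns the main lower bound into an algorithm.

## 2 Background

Let $\mathcal A=\{A_1,\dots,A_n\}$ be a set of arguments. A *world* is a set $w\subseteq\mathcal A$ of accepted arguments, and a *probability function* $P$ is a probability distribution on worlds. A *linear constraint* has the form $\sum_i c_i\,\pi(F_i)\le c_0$, where the $F_i$ are formulas over $\mathcal A$. It is satisfied by $P$ if $\sum_i c_iP(F_i)\le c_0$, and it is *atomic* if every $F_i$ is an argument.

A *probability labelling* is a map $L:\mathcal A\to[0,1]$. We write $P_L$ for the probability function that accepts each $A$ independently with probability $L(A)$. We write $[P_L]$ for the set of all $P$ with $P(A)=L(A)$ for every $A$. Throughout, $2\le k\le n$.

**Definition 1.** A *locally consistent $k$-th order labelling* $\lambda$ assigns to every set $T$ of $k$ arguments a probability distribution $\lambda_T$ on the valuations of $T$, such that any two of these tables have the same marginal on their common arguments. It *corresponds to* $P$ if every $\lambda_T$ is the marginal of $P$ on $T$. It is *realizable* if it corresponds to some $P$.

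Local consistency defines $\lambda_T$ for smaller sets $T$ as well. In particular, it defines the *beliefs* $L(A)=\lambda(A)$.

Let $x_i(w)=1$ if $A_i\in w$ and $x_i(w)=-1$ otherwise. We identify arguments with their indices and put $x^S=\prod_{i\in S}x_i$. Every real function on worlds has a unique expansion $g=\sum_S\hat g(S)x^S$. Its *degree* is the largest $|S|$ with $\hat g(S)\ne0$.

The *moment* $m_S$ of $\lambda$ is the expectation of $x^S$ under $\lambda_S$. For $g$ of degree at most $k$, let $\lambda(g)=\sum_S\hat g(S)m_S$. Then $\lambda$ corresponds to $P$ iff $\lambda(g)=\mathbb E_P\,g$ for all such $g$.

Norms, inner products and measures of sets of worlds refer to the uniform distribution. The *noise operator* is $N_\rho g=\sum_S\rho^{|S|}\hat g(S)x^S$. For $0\le\rho\le1$, it preserves non-negativity and does not increase norms. We use three published results.

- **(F1) Bonami's lemma** [15, Ch. 9]. If $g$ has degree at most $k$, then $\mathbb E g^4\le9^k(\mathbb E g^2)^2$.
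- **(F2) Reverse hypercontractivity** [14], [15, Ch. 10]. If $U$ and $V$ have measure at least $\alpha$, then $\langle 1_U,N_{1/2}1_V\rangle\ge\alpha^4$.
- **(F3) The $\varepsilon$-net theorem** [3]. Let $g$ range over a vector space of functions of dimension $D$, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, a uniform sample of $O((D/\varepsilon)\log(1/\varepsilon))$ worlds meets every set $\{g<0\}$ of measure greater than $\varepsilon$.

## 3 Damped Labellings

**Definition 2 (Damping).** Let $\lambda$ be locally consistent with beliefs $L$, and let $0\le\rho\le1$. The *damped labelling* $D_\rho\lambda$ has the following table on $T$. Draw a valuation from $\lambda_T$. Then, independently for each $A\in T$, keep the state of $A$ with probability $\rho$, and otherwise redraw it, accepting $A$ with probability $L(A)$. The damping $D_\rho P$ of a probability function is defined in the same way.

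Thus $D_1\lambda=\lambda$, and $D_0\lambda$ corresponds to $P_L$. Let $\xi_i(w)=1[A_i\in w]-L(A_i)$ and $\xi^S=\prod_{i\in S}\xi_i$.

**Lemma 1.**

1. $D_\rho\lambda$ is locally consistent and has beliefs $L$. Hence it satisfies the same atomic constraints as $\lambda$.
2. $(D_\rho\lambda)(\xi^S)=\rho^{|S|}\lambda(\xi^S)$ for $|S|\le k$.
3. If $D_\rho\lambda$ is realizable and $0\le\rho'\le\rho$, then $D_{\rho'}\lambda$ is realizable.

*Proof.* Damping acts on each argument separately and preserves its marginal, which gives item 1. A redrawn $\xi_i$ has mean $0$ and is independent of everything else, which gives item 2. The functions $\xi^S$ with $|S|\le k$ span all functions of degree at most $k$, so item 2 implies $D_aD_b=D_{ab}$. Damping preserves realizability, and item 3 follows. ∎

**Definition 3 (Threshold).** For $0\le p\le1/2$, let $\rho(n,k,p)$ be the largest $\rho\in[0,1]$ such that $D_\rho\lambda$ is realizable for every locally consistent $k$-th order labelling $\lambda$ on $n$ arguments with all beliefs in $[p,1-p]$.

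The maximum exists because the realizable labellings form a closed set.

**Example 1.** Consider a graph without loops in which no two arguments are joined by both an attack and a support. Let $L$ satisfy the coherence postulates of [20]: $L(A)+L(B)\le1$ if $A$ attacks $B$, and $L(A)\le L(B)$ if $A$ supports $B$.

Then there is a locally consistent second-order labelling with beliefs $L$ that has $\lambda(A\wedge B)=0$ on attacks and $\lambda(A\wedge\neg B)=0$ on supports. It need not be realizable, as a 3-cycle of attacks with beliefs $1/2$ shows. By Theorem 1 below, $D_\rho\lambda$ corresponds to some $P$ when $\rho^2=1/n$. Whenever $L(A)>0$, this function satisfies

$$P(B\mid A)=(1-\tfrac1n)P(B)\ \text{ on attacks},\qquad P(\neg B\mid A)=(1-\tfrac1n)P(\neg B)\ \text{ on supports}.$$

So every edge has an effect in the intended direction, and no belief has changed.

Two of our upper bounds use *parity labellings*. Given $\sigma_T\in\{-1,0,1\}$ for every $k$-set $T$, let $\mu_\sigma$ have the tables $2^{-k}(1+\sigma_Tx^T)$. All marginals on fewer than $k$ arguments are uniform, so $\mu_\sigma$ is locally consistent for every $\sigma$. We write $\delta_\emptyset$ for the labelling that rejects all arguments with certainty.

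## 4 Exact Thresholds

We begin with the cases in which the threshold has a closed form.

**Theorem 1.**

1. For every $p$, we have $\rho(n,2,p)=1/\sqrt{n-1}$ if $n$ is even and $\rho(n,2,p)=1/\sqrt n$ if $n$ is odd.
2. For $3\le k\le n$, we have $\rho(n,k,0)=1/(n-k+1)$.

*Proof.* 1. Draw a uniformly random maximum matching of $\mathcal A$. Draw each matched pair from its table, and an unmatched argument according to $L$, all independently. A given pair is matched with probability $q$, where $q=1/(n-1)$ for even $n$ and $q=1/n$ for odd $n$. The beliefs are therefore $L$, and the expectation of $\xi_i\xi_j$ is $q\,\lambda(\xi_i\xi_j)$. By Lemma 1, we have realized $D_{\sqrt q}\lambda$.

Conversely, let all beliefs be $1/2$ and all pair moments be $-1$. If $D_\rho\lambda$ corresponds to $P$, then

$$\mathbb E_P\Big(\sum_i x_i\Big)^2=n-\rho^2n(n-1).$$

The left side is at least $0$, and at least $1$ for odd $n$. This gives $\rho^2\le q$.

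2. The case $k=n$ is trivial, so let $d=n-k\ge1$.

*Lower bound.* Let $\rho\le1/(d+1)$. For $J\subseteq\mathcal A$ with $|J|\le k$, put

$$Q(J)=\sum_{T\supseteq J,\ |T|\le k}(-1)^{|T|-|J|}\rho^{|T|}=\rho^{|J|}\,G_{k-|J|},\qquad G_m=\sum_{i=0}^m\binom{m+d}{i}(-\rho)^i .$$

Pascal's rule gives $G_m=(1-\rho)G_{m-1}+\binom{m+d-1}{m}(-\rho)^m$. Hence

$$G_m=(1-\rho)^m\sum_{i=0}^m(-1)^ia_i,\qquad a_i=\binom{d+i-1}{i}\Big(\frac{\rho}{1-\rho}\Big)^i .$$

We have $a_{i+1}/a_i=\frac{d+i}{i+1}\cdot\frac\rho{1-\rho}\le\frac{d\rho}{1-\rho}\le1$. The alternating sum is thus non-negative, and so $Q\ge0$.

By Möbius inversion, $\sum_{J\supseteq T}Q(J)=\rho^{|T|}$ for $|T|\le k$. So $Q$ is a distribution on sets of size at most $k$, and any $k$ arguments belong to $J$ independently with probability $\rho$. Draw $J$ from $Q$, draw its valuation from $\lambda_J$, and draw the other arguments independently according to $L$. This realizes $D_\rho\lambda$.

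*Upper bound.* Fix a set $S$ of $k-1$ arguments. Let $\sigma_T=1$ if $T\supseteq S$ and $\sigma_T=-1$ otherwise. Put $\lambda=\varepsilon\mu_\sigma+(1-\varepsilon)\delta_\emptyset$, so that all beliefs are $\varepsilon/2$. Write $\bigwedge T$ for the conjunction of the arguments in $T$. For $2\le|T|\le k$, we have

$$(D_\rho\lambda)\big(\textstyle\bigwedge T\big)=\varepsilon\rho^{|T|}\mu_\sigma\big(\bigwedge T\big)+O(\varepsilon^2).$$

Indeed, accepting a redrawn argument costs a factor $O(\varepsilon)$, and so does accepting any non-empty set of kept arguments.

For distinct $B,B'\notin S$, let $T_{BB'}$ consist of $B$, $B'$ and any $k-2$ members of $S$. The inequality $1\ge N-\binom N2$ holds for all integers $N\ge0$. Applying it to the number of accepted arguments outside $S$ shows that every probability function satisfies

$$P\big(\textstyle\bigwedge S\big)\ \ge\ \displaystyle\sum_{B\notin S}P\big(B\wedge\textstyle\bigwedge S\big)-\displaystyle\sum_{\{B,B'\}}P\big(\textstyle\bigwedge T_{BB'}\big).$$

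Now $\mu_\sigma(\bigwedge S)=\mu_\sigma(B\wedge\bigwedge S)=2^{1-k}$ and $\mu_\sigma(\bigwedge T_{BB'})=0$. Since $|S|\ge2$, realizability of $D_\rho\lambda$ implies

$$\varepsilon\rho^{k-1}2^{1-k}\ge(n-k+1)\,\varepsilon\rho^k2^{1-k}-O(\varepsilon^2).$$

Letting $\varepsilon\to0$ gives $\rho\le1/(n-k+1)$. ∎

## 5 Beliefs Bounded Away from 0 and 1

The obstruction in Theorem 1.2 needs very small beliefs. We now show that much more dependence can be kept without them. We first redraw arguments with a fair coin and return to $D_\rho$ afterwards.

### 5.1 Fair Damping

Let $N_\rho\lambda$ be defined like $D_\rho\lambda$, except that a redrawn argument is accepted with probability $1/2$. Its moments are $\rho^{|S|}m_S$, so $(N_\rho\lambda)(g)=\lambda(N_\rho g)$. We study it through the multilinear polynomial

$$F(z)=\sum_{|S|\le k}m_S\prod_{i\in S}z_i .$$

If $F(\rho x)$ were non-negative for all $x\in\{\pm1\}^n$, it would be the density of a probability function realizing $N_\rho\lambda$. Local consistency only gives non-negativity at sparse points. If $z\in\{-1,0,1\}^n$ has support $T$, then

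$$F(z)=2^{|T|}\lambda_T(z_T)\ge0\ \text{ if }|T|\le k,\qquad\text{and}\qquad|F(z)|\le2^{|T|}\ \text{ always}.\tag{1}$$

The next lemma transfers information from sparse points to short dense points. Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

**Lemma 2.** Let $F$ be multilinear and $0<\tau\le1$. Let $X$ be uniform on $\{\pm1\}^n$. Let $Z$ have independent coordinates that equal $1$ and $-1$ with probability $\tau^2/2$ each, and $0$ otherwise. Then

$$\mathbb E\,F(\tau X)_-^3\le\mathbb E\,F(Z)_-^3 .$$

*Proof.* Replace $\tau X_i$ by $Z_i$ one coordinate at a time. With the other coordinates fixed, $F$ has the form $a+bt$. It therefore suffices to show $\mathbb E\,h(\tau X_i)\le\mathbb E\,h(Z_i)$ for $h(t)=(a+bt)_-^3$.

The function $h$ is twice continuously differentiable, and $h''(t)=6b^2(a+bt)_-$ is convex. By Taylor's formula,

$$H(t):=\frac{h(t)+h(-t)}2-h(0)=t^2\int_0^1(1-u)\,\frac{h''(ut)+h''(-ut)}2\,du .$$

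An even convex function is non-decreasing on $[0,\infty)$, so $H(t)/t^2$ is non-decreasing for $t>0$. Therefore

$$\mathbb E\,h(\tau X_i)=h(0)+H(\tau)\le h(0)+\tau^2H(1)=\mathbb E\,h(Z_i).\qquad∎$$

The vector $Z$ has about $\tau^2n$ non-zero coordinates, which is where the square root in the threshold comes from. Lemma 2 will show that $F(\tau x)$ is almost non-negative. To obtain an exact realization, we halve $\tau$ and use the extra noise to absorb the error.

**Lemma 3.** Let $\lambda$ be locally consistent and $0<\rho\le2^{-31}\sqrt{k/n}$. Let $g\ne0$ have degree at most $k$, and suppose that $\{g<0\}$ has measure at most $2^{-80k}$. Then $(N_\rho\lambda)(g)>0$.

*Proof.* Put $\tau=2\rho$ and $\gamma=2^{-60}$, so that $\tau^2n\le\gamma k$. Let $\psi(x)=F(\tau x)$, and normalize $\|g\|_2=1$. By Parseval's identity,

$$(N_\rho\lambda)(g)=\langle\psi,N_{1/2}g\rangle=\langle\psi_+,N_{1/2}g_+\rangle-\langle\psi_+,N_{1/2}g_-\rangle-\langle\psi_-,N_{1/2}g\rangle.\tag{2}$$

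We bound the three terms, beginning with the last.

*Third term.* The support of $Z$ has size $s$ with probability at most $(\gamma k)^s/s!$. By Lemma 2, (1) and $s!\ge(s/e)^s$,

$$\mathbb E\,\psi_-^3\le\sum_{s>k}\frac{(8\gamma k)^s}{s!}\le\sum_{s>k}(8e\gamma)^s\le2^{-55k}.$$

So $\|\psi_-\|_2\le\|\psi_-\|_3\le2^{-18k}$. The third term is thus at most $2^{-18k}$ in absolute value.

*Second term.* Since $|m_S|\le1$, we have $\|\psi\|_2^2\le(1+\tau^2)^n\le2^k$. By Cauchy–Schwarz and (F1),

$$\|g_-\|_2^2\le(2^{-80k})^{1/2}(\mathbb Eg^4)^{1/2}\le2^{-40k}3^k.$$

So the second term is at most $6^{k/2}2^{-20k}\le2^{-18k}$.

*First term.* Let $U=\{\psi\ge1/2\}$ and $V=\{g\ge1/2\}$. As $\mathbb E\psi=1$, we have $\langle\psi,1_U\rangle\ge1/2$. By Cauchy–Schwarz, $U$ has measure at least $2^{-k}/4\ge16^{-k}$.

By (F1) and the Paley–Zygmund inequality, $\{g^2\ge1/4\}$ has measure at least $\frac9{16}9^{-k}$. Removing $\{g<0\}$ shows that $V$ has measure at least $\frac129^{-k}\ge16^{-k}$, where we use $k\ge2$. Now (F2) gives

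$$\langle\psi_+,N_{1/2}g_+\rangle\ge\tfrac14\langle1_U,N_{1/2}1_V\rangle\ge\tfrac142^{-16k}\ge2^{-17k}.$$

Altogether, (2) is at least $2^{-17k}-2\cdot2^{-18k}>0$. ∎

Call a set $W$ of worlds a *net* if it meets every set $\{g<0\}$ of measure greater than $2^{-80k}$, where $g$ has degree at most $k$. The set of all worlds is a net.

**Theorem 2.** Let $\lambda$ be a locally consistent $k$-th order labelling and $0<\rho\le2^{-31}\sqrt{k/n}$. Then $N_\rho\lambda$ is realizable. Moreover, for every net $W$, it corresponds to a probability function supported on $W$.

*Proof.* Otherwise, the moment vector of $N_\rho\lambda$ lies outside the convex hull of the vectors $(x^S(w))_{|S|\le k}$ with $w\in W$. A separating hyperplane gives a function $g$ of degree at most $k$ with $g\ge0$ on $W$ and $(N_\rho\lambda)(g)<0$. Since $W$ is a net, $\{g<0\}$ has measure at most $2^{-80k}$. This contradicts Lemma 3. ∎

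The dual statement says that, after noise, every valid inequality of degree $k$ has a local proof.

**Corollary 1.** If $g\ge0$ has degree at most $k$ and $0<\rho\le2^{-31}\sqrt{k/n}$, then $N_\rho g$ is a non-negative combination of indicator functions of conjunctions of $k$ literals.

*Proof.* Otherwise, Farkas' lemma gives a linear functional on the functions of degree at most $k$ that is non-negative on these indicators and negative on $N_\rho g$. The indicators span this space, and those over a fixed $k$-set sum to $1$. So the functional is positive on the constant $1$. After scaling, it is a locally consistent labelling $\lambda$ with $(N_\rho\lambda)(g)<0$, which contradicts Theorem 2. ∎

### 5.2 From Fair Damping to Damping

Damping can be simulated by applying fair damping to a random subset of the arguments.

**Lemma 4.** Let the beliefs of $\lambda$ lie in $[p,1-p]$, where $p>0$, and let $\rho=2p\rho'$ with $0\le\rho'\le1$. There is a probability labelling $L'$ such that $D_\rho$ acts on each argument $A$, independently, as follows. With probability $2p$, apply fair damping with parameter $\rho'$. Otherwise, accept $A$ with probability $L'(A)$.

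*Proof.* Let $y\in\{0,1\}$ be the original state of $A$. Damping accepts $A$ with probability $\rho y+(1-\rho)L(A)$. The stated procedure accepts it with probability $\rho y+p-\rho/2+(1-2p)L'(A)$. The two agree if

$$(1-2p)L'(A)=(1-\rho)L(A)+\rho/2-p.$$

The number $(1-\rho)L(A)+\rho/2$ lies in $[p,1-p]$, so there is a solution $L'(A)\in[0,1]$. ∎

Only about $2pn$ arguments are selected, so we would like to apply Theorem 2 to these alone. For an exact realization, the selected set must always be small.

**Lemma 5.** For $0<r\le1$, there is a random set $J\subseteq\mathcal A$ such that any $k$ arguments belong to $J$ independently with probability $r$, and $|J|\le16rn+2k+1$ always.

*Proof.* Put $a=\lceil16rn\rceil$ and $M=a+2k$. If $M\ge n$, select all arguments independently. Otherwise, $r<1/2$. The probabilities $b_s$ of the binomial distribution with parameters $n$ and $r$ then satisfy $b_{s+1}\le\frac{2rn}{s+1}b_s\le b_s/8$ for $s\ge a$.

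Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $a,\dots,a+k$. For integers $t>k$,

$$|\ell_i(a+t)|\le\binom tk\binom ki\le2^{t+k}.$$

Delete all masses $b_s$ with $s>M$, and add $\sum_{s>M}b_s\ell_i(s)$ to $b_{a+i}$ for each $i$. This preserves the expectation of every polynomial of degree at most $k$. The change at $a+i$ has absolute value at most

$$b_{a+k}\sum_{t>2k}8^{k-t}2^{t+k}=b_{a+k}/3\le b_{a+i}.$$

So we obtain a probability distribution on $\{0,\dots,M\}$.

Draw a size $s$ from it, and then a uniformly random set $J$ of size $s$. Given $s$, the probability of $T\subseteq J$ is a polynomial in $s$ of degree $|T|$. For $|T|\le k$, its expectation is therefore $r^{|T|}$, as in the binomial case. ∎

**Theorem 3.** Let $2\le k\le n$ and $0<p\le1/2$.

1. $2^{-30}\,p\sqrt{k/n}\le\rho(n,k,p)\le\sqrt{k/(n-1)}$.
2. If $k\le pn$, then $\rho(n,k,p)\ge2^{-33}\sqrt{pk/n}$.
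3. If $\log_2n\le k\le pn$, then $\rho(n,k,p)\le90\sqrt{pk/n}$.

*Proof.* 1. Let $\rho'=2^{-31}\sqrt{k/n}$, and draw a world from a probability function that realizes $N_{\rho'}\lambda$. Independently for each argument $A$, keep its state with probability $2p$, and otherwise accept it with probability $L'(A)$. By Lemma 4, this realizes $D_{2p\rho'}\lambda$.

For the upper bound, let every table be uniform on the valuations with $|\sum_{i\in T}x_i|\le1$. These tables are invariant under permutations, so they are locally consistent. All beliefs are $1/2$. All pair moments are $-1/(k-1)$ for even $k$ and $-1/k$ for odd $k$. If $D_\rho\lambda$ corresponds to $P$, then

$$0\le\mathbb E_P\Big(\sum_ix_i\Big)^2\le n-\rho^2n(n-1)/k .$$

2. Draw $J$ by Lemma 5 with $r=2p$. Since $2\le k\le pn$, we have $|J|\le35pn$. Let $\rho'=2^{-31}\sqrt{k/(35pn)}$. The restriction of $N_{\rho'}\lambda$ to $J$ is realizable. This follows from Theorem 2 if $|J|\ge k$, and is trivial otherwise.

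Draw the valuation of $J$ from such a realization, and draw the other arguments independently according to $L'$. On any $k$ arguments, the result is distributed as in Lemma 4. So $D_{2p\rho'}\lambda$ is realizable, and $2p\rho'\ge2^{-33}\sqrt{pk/n}$.

3. For signs $\sigma_T\in\{\pm1\}$, let $\lambda_\sigma=2p\,\mu_\sigma+(1-2p)\delta_\emptyset$. Let $\lambda_0$ be the same mixture with all $\sigma_T=0$. In both cases, all beliefs equal $p$. Put

$$g=\sum_{|T|=k}\sigma_T\xi^T,\qquad R(w)=|w|+pn .$$

For every world, $\sum_T(\xi^T)^2\le(\sum_i\xi_i^2)^k/k!\le R^k/k!$. Choose the signs independently at random. By Hoeffding's inequality, the bound

$$|g(w)|\le2\sqrt n\,R(w)^{k/2}/\sqrt{k!}\tag{3}$$

fails at a given world with probability at most $2e^{-2n}<2^{-n}$. So we can fix $\sigma$ such that (3) holds at all worlds.

The labelling $\lambda_0$ is a mixture of two independent models. Hence $D_\rho\lambda_0$ corresponds to a mixture $P_0$ of two independent models, each of which accepts an argument with probability at most $p+\rho$. Suppose that $D_\rho\lambda_\sigma$ corresponds to $P$. The coefficient of $x^T$ in $\xi^T$ is $2^{-k}$, so Lemma 1 gives

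$$\mathbb E_Pg-\mathbb E_{P_0}g=2p\,(\rho/2)^k\binom nk.\tag{4}$$

Next we bound the moments of $R$. A sum $Y$ of independent indicators with mean at most $\nu$ satisfies $\mathbb EY^j\le\nu\,\mathbb E(Y+1)^{j-1}$. By induction and Minkowski's inequality, $\mathbb EY^j\le(\nu+j)^j$. Taking $\nu=n(p+\rho)$ and using $k\le pn$, we get

$$\mathbb E_{P_0}R^{k-1}\le\big(n(3p+\rho)\big)^{k-1}.$$

The same bound holds under $P$, because $R^{k-1}$ has degree at most $k-1$ and $P$ agrees with $P_0$ on every $k-1$ arguments. As $k/2\le k-1$, the expectation of $R^{k/2}$ is at most $(n(3p+\rho))^{k/2}$ under both functions.

Combine this with (3), (4), $\binom nk\ge(n/k)^k$ and $k!\ge(k/e)^k$. We obtain

$$2p\Big(\frac{\rho n}{2k}\Big)^k\le4\sqrt n\,\Big(\frac{en(3p+\rho)}k\Big)^{k/2}.$$

Since $p\ge2/n$ and $k\ge\log_2n$, we have $(2\sqrt n/p)^{2/k}\le n^{3/k}\le8$. Hence $\rho^2\le87\,(k/n)(3p+\rho)$. With $u=\sqrt{pk/n}\ge k/n$, this gives $\rho^2\le261u^2+87u\rho$, and so $\rho\le90u$. ∎

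## 6 Constructing Probability Functions in Polynomial Time

An explicit probability function has $2^n$ values. However, Theorem 2 allows us to restrict its support to a net, and small nets are easy to find. All numerical inputs in this section are rational.

**Theorem 4.** Given a locally consistent $k$-th order labelling $\lambda$ with beliefs in $[p,1-p]$ and a number $0<\rho\le2^{-30}p\sqrt{k/n}$, we can compute in expected polynomial time a probability function $P$ that corresponds to $D_\rho\lambda$. It is given as a mixture of polynomially many functions $P_{L_w}$. Every conjunctive query can be evaluated exactly under $P$ in polynomial time.

*Proof.* The labelling has $s=2^k\binom nk$ entries. The functions of degree at most $k$ form a space of dimension at most $s$, and $2^{80k}\le s^{80}$. By (F3), a uniform sample $W$ of polynomially many worlds is a net with probability at least $1/2$.

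Let $\rho'=\rho/(2p)$. Use linear programming to look for weights $q_w\ge0$ with

$$\sum_{w\in W}q_w\,x^S(w)=\rho'^{\,|S|}m_S\qquad\text{for all }|S|\le k.$$

By Theorem 2, this system is feasible whenever $W$ is a net. If it is infeasible, sample again.

With $L'$ as in Lemma 4, put $L_w(A)=2p\cdot1[A\in w]+(1-2p)L'(A)$. The mixture $P=\sum_wq_wP_{L_w}$ is the function constructed in the proof of Theorem 3.1. Under each $P_{L_w}$, the probability of a conjunction of literals is a product of at most $n$ known factors. ∎

This gives a sound procedure for non-atomic constraints, together with a description of instances on which it must succeed.

**Corollary 2.** Fix $k$. Let $L$ have values in $[p,1-p]$ and let $0<\rho\le2^{-30}p\sqrt{k/n}$. Let $\mathcal C$ be a finite set of linear constraints whose formulas each mention at most $k$ arguments. There is an algorithm with expected polynomial runtime that either reports failure or returns a member of $[P_L]$ satisfying $\mathcal C$. It does not fail if $D_\rho P$ satisfies $\mathcal C$ for some $P\in[P_L]$.

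*Proof.* For fixed beliefs $L$, the labelling $D_\rho\lambda$ depends linearly on $\lambda$. So a linear program of polynomial size decides whether there is a locally consistent $\lambda$ with beliefs $L$ such that $D_\rho\lambda$ satisfies $\mathcal C$. If there is one, apply Theorem 4. Otherwise, report failure. The marginals of any $P$ as in the statement form a feasible solution. ∎

## 7 Related Work

Probability labellings and $k$-th order labellings were introduced in [20], and updates of probability labellings were studied in [21]. Realizability of second-order labellings is the membership problem for the correlation polytope, which is NP-complete [18]. This polytope has no linear description of polynomial size, even with auxiliary variables [10]. These results concern exact descriptions. Theorems 2 and 4 instead give a small linear description of a set that lies inside the realizable labellings and contains all their sufficiently noisy versions.

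The closest positive results we know correct small Fourier coefficients. Alon, Goldreich and Mansour [1] and O'Donnell and Zhao [17] bound the distance from almost $k$-wise uniform distributions to exactly $k$-wise uniform ones. Defant, Mastyło and Pérez [5] study how much noise makes the Fourier expansion of a bounded function absolutely bounded. For fixed $k$ and $p>0$, the order $n^{-1/2}$ can be obtained by Fourier estimates of this kind. An argument that uses only $|m_S|\le1$ cannot go beyond $1/\sqrt{n-1}$, as the example with all pair moments equal to $-1$ shows. The additional factor $\sqrt k$ in Theorem 2 comes from the non-negativity of the tables. We are not aware of an earlier proof of this bound, or of the thresholds in Theorems 1.2, 3.2 and 3.3.

The Sherali–Adams hierarchy [22] has mostly been studied through particular objective functions. Charikar, Makarychev and Makarychev [4] prove integrality gaps for many levels. O'Donnell and Schramm [16] and Kothari and Lin [12] show that it nevertheless refutes random and semirandom constraint problems, the latter through an approximate Cauchy–Schwarz inequality. Corollary 1 applies to every non-negative polynomial of degree at most $k$, at the price of adding noise. Symmetric examples like the one in Theorem 3.1 are standard in this literature.

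Several ingredients of our proofs are borrowed. The one-variable step in Lemma 2 belongs to the classical comparison inequalities for symmetric random variables [7, 9]. Comparing noise of correlation $\rho$ with erasure of survival probability $\rho^2$ is familiar from information theory [19]. Constructing limited independence by matching binomial moments, as in Theorem 1.2 and Lemma 5, is standard [2]. Selecting a few variables in advance, and using rare events to force tight bounds, both have counterparts in work on detection efficiency in Bell experiments [8, 13].

## 8 Discussion and Future Work

We determined how much noise makes every locally consistent $k$-th order labelling realizable. For beliefs bounded away from $0$ and $1$, the threshold has order $\sqrt{k/n}$. For unrestricted beliefs and $k\ge3$, it drops to exactly $1/(n-k+1)$. For $\log_2n\le k\le pn$, it has order $\sqrt{pk/n}$.

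For fixed $k$, the dependencies that can be kept in the worst case are weak, and our upper bounds show that this is unavoidable under damping. The constants in Theorems 2 to 4 are not optimized and are far too small for practical use.

Several questions remain open. We do not know the sharp constant in Theorem 2. For $k\ge3$ and positive $p$ tending to $0$, we have not determined the order of the threshold when $k<\log_2n$ or $k>pn$. It would also be useful to replace $n$ by a parameter of the argumentation graph when only tables on related arguments are prescribed. Finally, we do not know whether some other linear description of comparable size tolerates substantially less noise than $k$-th order labellings do.
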